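# SHARP WORST–CASE COMPLEXITY OF A FAMILY OF HYBRID THREE–TERM CONJUGATE GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Khoshsimaye-Bargard and Ashrafi proposed a family of three–term conjugate gradient methods with $|\beta_k|\le\beta_k^{FR}$, and stated that $\liminf\|g_k\|=0$ under the strong Wolfe line search with parameters $\delta<\sigma<\frac12$. We determine the iteration complexity of a hybrid subfamily that contains the method they implemented. Consider functions of $n\ge4$ variables with $L$–Lipschitz gradient and initial optimality gap at most $\Delta$. For $\sigma\le\frac12$ and large $K=L\Delta/\varepsilon^2$, the number of iterations needed to reach $\|g_k\|<\varepsilon$, in the worst case over these functions and over all strong Wolfe steps, has the exact order $\delta^{-2}(K^2+\sigma^2K^{5/2})$. For fixed $\sigma>0$ this is $\Theta(\varepsilon^{-5})$, and the fifth power is caused by the third term. We also find the exact order for Hölder continuous gradients. For the whole family we prove convergence with $\sigma\le\frac12$, assuming only a lower bound on the objective and a Lipschitz gradient. Finally, we show that the hybrid methods can fail to converge under the standard Wolfe line search.

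**Key words:** *unconstrained optimization, three–term conjugate gradient method, strong Wolfe line search, global convergence, worst–case complexity*

**Mathematics Subject Classification:** *90C30, 90C26, 90C60, 65K05*

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is continuously differentiable with gradient $g$. A conjugate gradient (CG) method for (1.1) computes

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad \alpha_k>0.\tag{1.2}$$

In the classical two–term case, the directions are

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k.\tag{1.3}$$

Here $g_k=g(x_k)$. We also write $y_k=g_{k+1}-g_k$, and $\|\cdot\|$ is the Euclidean norm. The strong Wolfe line search accepts any step length with

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k,\tag{1.4}$$

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k.\tag{1.5}$$

The standard Wolfe line search replaces (1.5) by

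$$g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{1.6}$$

The Fletcher–Reeves (FR) [7] and Polak–Ribière–Polyak (PRP) [17, 18] parameters are

$$\beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad\beta_k^{PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2}.$$

Al–Baali [1] proved that the FR method satisfies $\liminf\|g_k\|=0$ under (1.4)–(1.5) with $\sigma<\frac12$. Gilbert and Nocedal [8] extended this to all parameters with

$$|\beta_k|\le\beta_k^{FR}.\tag{1.7}$$

The endpoint $\sigma=\frac12$ was treated in [5, 13], and the sufficient descent hypothesis was removed in [4]. Liu et al. [14] obtained convergence under (1.7) and standard Wolfe steps for a spectral family. Recently, Lucambio Pérez and Prudente [15, Theorem 5.1] showed, in the wider setting of vector optimization, that (1.3) with $0\le\beta_k\le\beta_k^{FR}$ converges under standard Wolfe steps whenever the directions satisfy the sufficient descent condition.

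The FR method can jam, that is, take many steps that hardly change the gradient or the direction [19]. Hybrid parameters are designed to prevent this. Examples are $\max\{0,\min\{\beta_k^{PRP},\beta_k^{FR}\}\}$ of Hu and Storey [9], $\max\{-\beta_k^{FR},\min\{\beta_k^{PRP},\beta_k^{FR}\}\}$ of Gilbert and Nocedal [8], and the parameter of Li and Cao [12],

$$\beta_k^{DPRP}=\frac{\beta_k^{PRP}}{1+\mu|g_{k+1}^Tg_k|/\|g_{k+1}\|^2},\qquad\mu\ge1.\tag{1.8}$$

All three satisfy

$$|\beta_k|\le\min\{\beta_k^{FR},|\beta_k^{PRP}|\},\tag{1.9}$$

$$\beta_k=\beta_k^{FR}\quad\text{whenever }g_{k+1}^Tg_k=0.\tag{1.10}$$

We call any rule with these two properties *hybrid*.

Three–term methods add a further vector to (1.3) in order to control $g_{k+1}^Td_{k+1}$; see Zhang et al. [21] and Narushima et al. [16]. The TTCG family of Khoshsimaye-Bargard and Ashrafi [10] assumes (1.7) and adds a multiple of $y_k$ whenever $g_{k+1}^Tg_k\le0$. Their implementation uses (1.8). Their main result [10, Theorem 3.6] states that $\liminf\|g_k\|=0$ if the level set is bounded, the gradient is Lipschitz, and (1.4)–(1.5) hold with $\sigma<\frac12$.

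These convergence theorems come without iteration bounds. Bounds for nonconvex functions are known for CG methods in which a restart or a safeguard keeps $\|d_k\|$ under control [3, 11]. The worst–case analysis of the unmodified FR and PRP methods in [6] concerns strongly convex functions and exact line searches. We know of no published iteration bound for the TTCG family.

This paper strengthens the theorem of [10] as follows.

1. **Exact complexity (Theorems 3.8 and 4.1).** Let the rule be hybrid, $\sigma\le\frac12$ and $n\ge4$. Take the worst case over all functions with $L$–Lipschitz gradient and $f(x_0)-\inf f\le\Delta$, and over all strong Wolfe steps. For large $L\Delta/\varepsilon^2$, the number of iterations needed to reach $\|g_k\|<\varepsilon$ is, up to absolute constant factors,
$$\frac{(L\Delta)^2}{\delta^2\varepsilon^4}+\frac{\sigma^2(L\Delta)^{5/2}}{\delta^2\varepsilon^5}.$$
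The second summand comes from the third term of the direction. For $p$–Hölder gradients and fixed $\sigma>0$, the order is $\varepsilon^{-\max\{2+2/p,\ 4+1/p\}}$. For a general rule with (1.7), the upper bound holds after adding four times the number of jammed iterations, defined in Section 2.

2. **Weaker hypotheses (Theorem 3.6 and Corollary 3.9).** For Lipschitz gradients, the whole family converges for $\sigma\le\frac12$, and for every $\sigma<1$ if its directions are descent directions. A lower bound on $f$ replaces the bounded level set. Under (1.9) and a bounded level set, continuity of the gradient suffices.

3. **The line search hypothesis is needed (Theorem 4.4).** The experiments in [10] are reported to use (1.6) in place of (1.5). With that change and $\delta\le\frac12$, every hybrid TTCG method can fail on a smooth function with bounded level sets, even though $g_k^Td_k=-\|g_k\|^2$ at every iteration. This contrasts with [14, 15].

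We do not rely on the proof in [10]. It treats the two branches of the direction as if a run stayed in one of them, and it uses $\alpha_kd_k\to0$ without deriving this from the Wolfe conditions. Theorem 3.6 below supplies a complete proof of the statement.

Section 2 recalls the method and derives a recurrence for its directions. Section 3 proves convergence and the upper bounds, Section 4 constructs the worst–case examples, and Section 5 concludes.

## 2 The Family of Three–Term Conjugate Gradient Methods

The direction of [10] is

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k-\nu_ky_k,\qquad
\nu_k=\begin{cases}\beta_k\dfrac{g_{k+1}^Td_k}{g_{k+1}^Ty_k},&g_{k+1}^Tg_k\le0,\\[2mm]0,&\text{otherwise.}\end{cases}\tag{2.1}$$

We call iteration $k$ a *three–term iteration* if $g_{k+1}^Tg_k\le0$, and a *two–term iteration* otherwise. At a three–term iteration,

$$q_k:=g_{k+1}^Ty_k\ge\|g_{k+1}\|^2,\qquad\|y_k\|^2\ge\|g_k\|^2+\|g_{k+1}\|^2.\tag{2.2}$$

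**Algorithm 2.1** (TTCG method [10]).

**Step 0.** Choose $x_0$ with $g_0\neq0$, and choose $\delta\in(0,1)$ and $\sigma\in[0,1)$. Set $d_0=-g_0$ and $k=0$.

**Step 1.** Find $\alpha_k>0$ satisfying (1.4) and (1.5), and define $x_{k+1}$ by (1.2).

**Step 2.** If $g_{k+1}=0$, stop.

**Step 3.** Choose $\beta_k$ satisfying (1.7), and compute $d_{k+1}$ by (2.1).

**Step 4.** Increase $k$ by one and return to Step 1.

We count the iterations before $\|g_k\|$ first falls below a tolerance $\varepsilon$. Step 1 can be carried out when $\delta<\sigma$, $f$ is bounded below and $d_k$ is a descent direction. Our estimates apply to any run of the algorithm, so we do not impose $\delta<\sigma$. A *descent run* is one in which $g_k^Td_k<0$ for every $k$.

It is convenient to use the normalized quantities

$$u_k=\frac{d_k}{\|g_k\|^2},\qquad r_k=-g_k^Tu_k,\qquad t_k=g_{k+1}^Tu_k,\qquad\theta_k=\frac{\beta_k}{\beta_k^{FR}}\in[-1,1].$$

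Condition (1.5) then reads $|t_k|\le\sigma r_k$.

**Lemma 2.2.** *At a two–term iteration, $r_{k+1}=1-\theta_kt_k$ and*

$$\|u_{k+1}\|^2=\theta_k^2\|u_k\|^2+\frac{1-2\theta_kt_k}{\|g_{k+1}\|^2}.\tag{2.3}$$

*At a three–term iteration, $r_{k+1}=1$ and*

$$\|u_{k+1}\|^2=\frac1{\|g_{k+1}\|^2}+\theta_k^2\left(\|u_k\|^2-\frac{2t_kr_k}{q_k}+t_k^2\,\frac{\|g_k\|^2-\|g_{k+1}\|^2}{q_k^2}\right).\tag{2.4}$$

*Proof.* At a two–term iteration, $u_{k+1}=-g_{k+1}/\|g_{k+1}\|^2+\theta_ku_k$, which gives both claims. At a three–term iteration,

$$u_{k+1}=-\frac{g_{k+1}}{\|g_{k+1}\|^2}+\theta_k\left(u_k-\frac{t_k}{q_k}y_k\right).\tag{2.5}$$

The vector in parentheses is orthogonal to $g_{k+1}$, so $r_{k+1}=1$. Expanding its squared norm and using

$$y_k^Tu_k=t_k+r_k,\qquad\|y_k\|^2-2q_k=\|g_k\|^2-\|g_{k+1}\|^2$$

gives (2.4). □

The last term of (2.4) has no counterpart in (2.3). It is large when an inexact step leads from a large gradient to a small one, and it determines the complexity of the method.

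Fix $\lambda\in(0,1)$. We call iteration $k$ *jammed* if

$$\|y_k\|\le\lambda\|g_{k+1}\|\quad\text{and}\quad\theta_k^2>1-\lambda.$$

Let $J_N$ be the number of jammed iterations $k<N$. Excluding such iterations is a scale–free form of Property $(*)$ of Gilbert and Nocedal [8]. Condition (1.9) gives $|\theta_k|\le\|y_k\|/\|g_{k+1}\|$, and therefore

$$J_N=0\ \text{ for all }N\quad\text{if (1.9) holds and }\lambda=\tfrac12.\tag{2.6}$$

## 3 Global Convergence and Iteration Complexity

Let $\mathcal L_0=\{x:f(x)\le f(x_0)\}$. By (1.4), a descent run stays in $\mathcal L_0$.

**Assumption 3.1.** There is $\Delta<\infty$ such that $f(x_0)-\inf f\le\Delta$.

**Assumption 3.2.** There are $p\in(0,1]$ and $L>0$ such that $\|g(x)-g(z)\|\le L\|x-z\|^p$ for all $x,z\in\mathcal L_0$.

The hypotheses of [10] imply both assumptions with $p=1$. Throughout, we put

$$R=\max\left\{2,\frac1{1-\sigma}\right\},\qquad A=3R^2.$$

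The first lemma follows the arguments of [1, 5, 13].

**Lemma 3.3.** *If $\sigma\le\frac12$, every run is a descent run. In every descent run, $0<r_k\le R$ and $r_k+r_{k+1}\ge1$. Consequently, for every $N$, at least $N/2$ of the indices $k<N$ satisfy $r_k\ge\frac12$.*

*Proof.* We have $r_0=1$, and Lemma 2.2 gives $|r_{k+1}-1|\le\sigma r_k$. If $\sigma\le\frac12$, induction yields $0<r_k<2$. In any descent run, induction yields $r_k\le1/(1-\sigma)$, and also $r_k+r_{k+1}\ge1+(1-\sigma)r_k\ge1$. Thus every index with $r_k<\frac12$ is immediately preceded by one with $r_{k-1}>\frac12$. □

For $\sigma>\frac12$, descent can be enforced by taking $\beta_k=0$ whenever it would fail. This preserves (1.7) and (1.9).

**Lemma 3.4.** *Under Assumptions 3.1 and 3.2, $\|g(x)\|\le2(L^{1/p}\Delta)^{p/(p+1)}$ for all $x\in\mathcal L_0$.*

*Proof.* Let $G=\|g(x)\|>0$, $\bar s=(G/L)^{1/p}$ and $\varphi(s)=f(x-sg(x)/G)$. As long as the ray stays in $\mathcal L_0$, we have $\varphi'(s)\le-G+Ls^p$, which is negative for $s<\bar s$. Since $\mathcal L_0$ is closed and $\varphi'$ is continuous, the ray cannot leave $\mathcal L_0$ before $\bar s$. Hence

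$$\Delta\ge\varphi(0)-\varphi(\bar s)\ge\frac p{p+1}G^{1+1/p}L^{-1/p}.$$

The claim follows because $(1+1/p)^{p/(p+1)}\le2$. □

Given $\varepsilon>0$, define

$$V_k=\varepsilon\|u_k\|,\qquad\chi_k=\begin{cases}\sigma^2r_k^2\|y_k\|^2/\varepsilon^2&\text{at a three–term iteration},\\0&\text{at a two–term iteration}.\end{cases}$$

**Lemma 3.5.** *Consider a descent run with $\|g_k\|\ge\varepsilon$ for $0\le k\le N$. Then $V_0\le1$, and for $k<N$,*

$$V_{k+1}^2\le\theta_k^2V_k^2+A+\chi_k,\tag{3.1}$$

$$\|y_k\|V_k\ge\varepsilon r_k/R.\tag{3.2}$$

*Under Assumption 3.1, we also have*

$$\sum_{k<N}\frac{r_k\|s_k\|}{V_k}\le\frac\Delta{\delta\varepsilon}.\tag{3.3}$$

*Proof.* We have $V_0=\varepsilon/\|g_0\|\le1$. To obtain (3.1), multiply (2.3) and (2.4) by $\varepsilon^2$ and use $|t_k|\le\sigma r_k\le R$. At a three–term iteration, use also $q_k\ge\varepsilon^2$ and $\|g_k\|\le\|y_k\|$, which follow from (2.2).

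Inequality (3.2) follows from $\|y_k\|\|u_k\|\ge t_k+r_k\ge(1-\sigma)r_k$. Finally, (1.4) says that $f(x_k)-f(x_{k+1})\ge\delta r_k\|s_k\|/\|u_k\|$, and summation gives (3.3). □

We first settle convergence for the whole family, using Zoutendijk's summation argument [22].

**Theorem 3.6.** *Let Assumptions 3.1 and 3.2 hold with $p=1$. Every infinite descent run of Algorithm 2.1 satisfies $\liminf_{k\to\infty}\|g_k\|=0$. In particular, this holds for every infinite run if $\sigma\le\frac12$.*

*Proof.* Otherwise there is $\varepsilon>0$ with $\|g_k\|\ge\varepsilon$ for all $k$. By Lemmas 3.3 and 3.4, the sequence $\chi_k$ is bounded. Hence (3.1) gives $V_k^2\le C(k+1)$ for some constant $C$.

By (3.2), $\|s_k\|\ge\|y_k\|/L\ge\varepsilon r_k/(RLV_k)$. Therefore (3.3) implies $\sum_kr_k^2/(k+1)<\infty$. This is impossible, because $\max\{r_{2j},r_{2j+1}\}\ge\frac12$ for every $j$. □

The next lemma contains the counting argument. Put

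$$B=\sqrt{12A/\lambda},\qquad\eta=\min\left\{\lambda,\frac1{2RB}\right\}.$$

**Lemma 3.7.** *Let Assumption 3.1 hold, and consider a descent run with $\|g_k\|\ge\varepsilon$ for $0\le k\le N$. Suppose that $a,b>0$ satisfy, for all $k<N$,*

$$\|y_k\|\ge\eta\varepsilon\ \Longrightarrow\ \|s_k\|\ge a,\qquad\qquad\|y_k\|\ge\varepsilon\ \Longrightarrow\ \|y_k\|^2\le b\|s_k\|.\tag{3.4}$$

*Set $E=\Delta/(\delta\varepsilon a)$ and $F=\sigma^2b\Delta/(\delta\varepsilon^3)$. Then*

$$N\le4J_N+C(1+E)(1+E+F),$$

*where $C$ depends only on $\lambda$ and $R$.*

*Proof.* At a three–term iteration, $\|y_k\|\ge\varepsilon$ by (2.2). Thus (3.3) and (3.4) give

$$\sum_{k<N,\ \|y_k\|\ge\eta\varepsilon}\frac{r_k}{V_k}\le E,\qquad\sum_{k<N}\frac{\chi_k}{V_k}\le RF.\tag{3.5}$$

Let $V=\max_{k\le N}V_k$. Summing (3.1) and using (3.5), we get $V^2\le1+AN+RFV$. Hence

$$V\le\sqrt{1+AN}+RF.\tag{3.6}$$

Consider the indices $k<N$ that are not jammed and satisfy $r_k\ge\frac12$. Let $I_1$ consist of those with $\|y_k\|\ge\eta\varepsilon$, and let $I_2$ consist of the others. By Lemma 3.3,

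$$N/2\le J_N+|I_1|+|I_2|.\tag{3.7}$$

*Case (i): the set $I_1$.* By (3.5), (3.6) and the arithmetic–geometric mean inequality,

$$|I_1|\le2EV\le2E+2E\sqrt{AN}+2REF\le\frac N8+2E+8AE^2+2REF.\tag{3.8}$$

*Case (ii): the set $I_2$.* If $k\in I_2$, then $\|y_k\|<\eta\varepsilon\le\lambda\|g_{k+1}\|$. Since $k$ is not jammed, $1-\theta_k^2\ge\lambda$. Moreover, (3.2) gives $V_k\ge1/(2R\eta)\ge B$.

Define $\Phi_k=\sqrt{V_k^2+B^2}$. Concavity of the square root and (3.1) yield, for every $k<N$,

$$\Phi_{k+1}-\Phi_k\le\frac{V_{k+1}^2-V_k^2}{2\Phi_k}\le\frac A{2B}+\frac{\chi_k}{2V_k}-(1-\theta_k^2)\frac{V_k^2}{2\Phi_k}.$$

The subtracted term is always nonnegative. For $k\in I_2$ we have $\Phi_k\le\sqrt2V_k$, so this term is at least $\lambda B/3$. Also $\Phi_0-\Phi_N\le(1+B)-B=1$. Summation and (3.5) give

$$\frac{\lambda B}3|I_2|\le1+\frac{AN}{2B}+\frac{RF}2.$$

Since $B^2=12A/\lambda$, this becomes

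$$|I_2|\le\frac N8+\frac3{\lambda B}\left(1+\frac{RF}2\right).\tag{3.9}$$

Substituting (3.8) and (3.9) into (3.7) proves the lemma. □

We can now state the upper bound. Define

$$K=\frac{L^{1/p}\Delta}{\varepsilon^{1+1/p}},\qquad\kappa=\frac{2p-1}{p+1}.\tag{3.10}$$

For $p=1$, these are $K=L\Delta/\varepsilon^2$ and $\kappa=\frac12$.

**Theorem 3.8.** *Let Assumptions 3.1 and 3.2 hold, and let $K\ge1$. If a descent run of Algorithm 2.1 satisfies $\|g_k\|\ge\varepsilon$ for $0\le k\le N$, then*

$$N\le4J_N+C\,\frac{K^2}{\delta^2}\left(1+\sigma^2K^\kappa\right),\tag{3.11}$$

*where $C$ depends only on $p$, $\lambda$ and $R$. If (1.9) holds and $\sigma\le\frac12$, then every run satisfies (3.11) without the term $4J_N$, with $C$ depending only on $p$.*

*Proof.* Assumption 3.2 gives $\|s_k\|\ge(\|y_k\|/L)^{1/p}$. We may therefore take $a=(\eta\varepsilon/L)^{1/p}$ in (3.4), so that $E=\eta^{-1/p}K/\delta\ge1$.

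By Lemma 3.4, $\|y_k\|/\varepsilon\le4K^{p/(p+1)}$. If $\|y_k\|\ge\varepsilon$, it follows that $(\|y_k\|/\varepsilon)^{2-1/p}\le4\max\{1,K^\kappa\}$, whatever the sign of $2-1/p$. Hence

$$\|y_k\|^2\le L^{1/p}\|y_k\|^{2-1/p}\|s_k\|\le4L^{1/p}\varepsilon^{2-1/p}\max\{1,K^\kappa\}\,\|s_k\|.$$

This provides $b$ in (3.4), with $F=4\sigma^2\max\{1,K^\kappa\}K/\delta$. Lemma 3.7 now gives (3.11). The last assertion follows from (2.6), Lemma 3.3 and $R=2$. □

**Corollary 3.9.** *Suppose only that $f$ is continuously differentiable and $\mathcal L_0$ is bounded. Every infinite descent run with (1.9) satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$, and take $\lambda=\frac12$. The set $\mathcal L_0$ is compact, so Assumption 3.1 holds and $g$ is uniformly continuous on $\mathcal L_0$. Thus the first implication in (3.4) holds for some $a>0$ independent of $N$. The second then holds with $b=4\max_{\mathcal L_0}\|g\|^2/a$. By (2.6), Lemma 3.7 bounds $N$ by a constant, which is a contradiction. □

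**Remark 3.10.** If $\nu_k$ is set to zero at every iteration, the same proofs apply with $\chi_k=0$ and $F=0$. The summand $\sigma^2K^\kappa$ in (3.11) is therefore due entirely to the third term. The next section shows that it cannot be removed.

## 4 Worst–Case Examples

Both examples prescribe the gradients and iterates first and then interpolate a function through them. This technique goes back to Powell [20], and was used for complexity lower bounds by Cartis et al. [2].

In both examples, consecutive gradients are orthogonal. Under (1.10) we then have $\theta_k=1$, $q_k=\|g_{k+1}\|^2$ and $r_k=1$ for all $k$, and (2.5) becomes

$$u_{k+1}=u_k-(1+t_k)\frac{g_{k+1}}{\|g_{k+1}\|^2}+t_k\frac{g_k}{\|g_{k+1}\|^2}.\tag{4.1}$$

The first example has two phases. In the first phase, large and small gradients alternate, so that the last term of (4.1) makes $u_k$ long. In the second phase, all gradients are small, and the long vector $u_k$ allows a tiny decrease of $f$ at each step.

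**Theorem 4.1.** *Let $p\in(0,1]$. There are constants $c>0$ and $K_0\ge1$, depending only on $p$, with the following property. Let $n\ge4$, $\delta\in(0,1)$ and $\sigma\in[0,1)$. Let the rule for $\beta_k$ satisfy (1.10), and let $L,\Delta,\varepsilon>0$ give $K\ge K_0$ in (3.10). Then there exist*

- *a function $f\in C^\infty(\mathbb R^n)$ with bounded level sets and a point $x_0$, such that $f(x_0)-\inf f\le\Delta$ and the inequality of Assumption 3.2 holds on all of $\mathbb R^n$;*
- *a run of Algorithm 2.1 with $g_k^Td_k=-\|g_k\|^2$ and $\|g_k\|\ge\varepsilon$ for $0\le k\le N$, where*

$$N\ge c\,\frac{K^2}{\delta^2}\left(1+\sigma^2K^\kappa\right).$$

*Proof.* We construct an example with tolerance $1$, depending on a number $T\ge1$, and rescale it at the end.

*Step 1: parameters.* Let $G=T^{p/(p+1)}$ if $\sigma^2T^\kappa\ge1$, and let $G=1$ otherwise. Put

$$\ell=G^{1/p},\qquad h=\frac1G+\sigma G.$$

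In the first case, $\sigma^2G^2=\sigma^2T^\kappa\ell\ge1$. Since $h-(1+\sigma)=(G-1)(\sigma-1/G)$, in both cases we have

$$h\ge1+\sigma,\qquad G\ell\le T,\qquad h^2/\ell\ge\max\{1,\sigma^2T^\kappa\}.\tag{4.2}$$

Define

$$m=\left\lceil\left(\frac{hT}{\delta\ell}\right)^2\right\rceil,\qquad M=\left\lceil\frac{h^2T^2}{\ell\delta^2}\right\rceil,\qquad N=2m+M.$$

Both numbers being rounded are at least $1$, so rounding increases them by a factor of at most $2$.

The gradient norms will be $\gamma_k=G$ for odd $k<2m$, and $\gamma_k=1$ otherwise. The lengths of the steps will be $\ell_k=\max\{\gamma_k,\gamma_{k+1}\}^{1/p}$. Thus $\ell_k=\ell$ for $k<2m$, and $\ell_k=1$ afterwards. Finally, put $h_j=1/\gamma_{2j+1}+\sigma\gamma_{2j+1}$. Then $h_j=h$ for $j<m$, and $h_j=1+\sigma\le h$ for $j\ge m$.

*Step 2: gradients and directions.* Let $\mathcal K=\{\xi\in\mathbb R^2:|\xi_2|\le\xi_1\}$. Suppose that $0\ne X\in\mathcal K$, $X^TY\ge0$ and $\|Y\|\le\|X\|$. Then $X+Y$ makes an angle of at most $\pi/4$ with $X$. After reflecting $Y$ in the line through $X$ if necessary, we therefore have $X+Y\in\mathcal K$.

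Starting from $P_0=v_0=w_0=(1,0)$ and $Q_0=0$, define vectors in $\mathbb R^2$ by

$$P_{j+1}=P_j+(1-\sigma)v_{j+1},\qquad\|v_{j+1}\|=1,\quad v_{j+1}^TP_j=\sigma,$$

$$Q_{j+1}=Q_j+h_jw_j,\qquad\|w_j\|=1,\quad w_j^TQ_j=0.$$

We have $\|P_{j+1}\|^2=\|P_j\|^2+1-\sigma^2$ and $\|Q_{j+1}\|^2=\|Q_j\|^2+h_j^2$. Hence $\|P_j\|\ge1$, so $v_{j+1}$ exists, and $\|Q_j\|\ge h\sqrt{\min\{j,m\}}$. In particular, $\|Q_j\|\ge h_j$ for $j\ge1$. By the observation above, we can choose $v_{j+1}$ and $w_j$ so that all $P_j$ and $Q_j$ lie in $\mathcal K$.

In $\mathbb R^2\times\mathbb R^2\subseteq\mathbb R^n$, set

$$g_{2j}=-(v_j,0),\qquad g_{2j+1}=-\gamma_{2j+1}(0,w_j),$$

$$u_{2j}=(P_j,Q_j),\qquad u_{2j+1}=\left(P_j,\ Q_j+\frac{w_j}{\gamma_{2j+1}}\right).$$

Consecutive gradients are orthogonal, $u_0=-g_0$, $t_{2j}=0$ and $t_{2j+1}=-\sigma$. Substitution shows that (4.1) holds for both parities of $k$. Thus $d_k=\gamma_k^2u_k$ are the directions (2.1) produced by these gradients, $r_k=1$, and (1.5) holds. Moreover,

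$$\|u_k\|\ge\max\left\{1,\ h\sqrt{\min\{\lfloor k/2\rfloor,m\}}\right\}.\tag{4.3}$$

The second component of $u_{2j+1}$ lies on the segment $[Q_j,Q_{j+1}]$. So both components of every $u_k$ lie in the convex cone $\mathcal K$. With the unit vector $e=((1,0),(1,0))/\sqrt2$, this gives

$$e^Tu_k\ge\|u_k\|/2.\tag{4.4}$$

*Step 3: iterates and decreases.* Put

$$x_0=0,\qquad x_{k+1}=x_k+\ell_k\frac{u_k}{\|u_k\|},\qquad D_k=\frac{\delta\ell_k}{\|u_k\|}.$$

Condition (1.4) holds if the objective decreases by $D_k$ at step $k$. By (4.2), (4.3) and the definitions of $m$ and $M$,

$$\sum_{k<N}D_k\le\delta\left(2\ell+\frac{2\ell}h\sum_{j=1}^{m-1}\frac1{\sqrt j}+\frac M{h\sqrt m}\right)\le2T+4\sqrt2\,T+2T\le10T.\tag{4.5}$$

Let $z_k=e^Tx_k$ and $\rho_k=\gamma_k^{1/p}/4$. By (4.4),

$$z_{k+1}-z_k\ge\ell_k/2\ge\rho_k+\rho_{k+1}.$$

Hence the open balls with centers $x_k$ and radii $\rho_k$ are pairwise disjoint.

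*Step 4: interpolation.* Fix a nondecreasing function $S\in C^\infty(\mathbb R)$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. Let $\omega(t)=tS(t)$ and $R_0=1+\max_{k\le N}\|x_k\|$. Define $\Psi=\Psi_1+\Psi_2+\Psi_3$, where

$$\Psi_1(x)=-\sum_{k<N}D_k\,S\!\left(\frac{e^Tx-z_k}{z_{k+1}-z_k}\right),$$

$$\Psi_2(x)=\sum_{k\le N}\left[1-S\!\left(\frac{\|x-x_k\|^2}{\rho_k^2}\right)\right]g_k^T(x-x_k),\qquad\Psi_3(x)=\omega(\|x\|-R_0).$$

The function $\Psi$ is smooth and tends to $+\infty$ as $\|x\|\to\infty$. At the iterates,

$$\Psi(x_k)=-\sum_{i<k}D_i,\qquad\nabla\Psi(x_k)=g_k.$$

So $x_0,\dots,x_N$ is a run of Algorithm 2.1 on $\Psi$. Since $|\Psi_2|\le G\ell/4\le T/4$ and $\Psi_3\ge0$, inequality (4.5) gives $\Psi(x_0)-\inf\Psi\le11T$.

It remains to bound the Hölder constant of $\nabla\Psi$. A map that is bounded by $M_1$ and has Lipschitz constant $M_2$ is $p$–Hölder with constant $(2M_1)^{1-p}M_2^p$. We apply this to each part.

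- At each point, at most one summand of $\Psi_1$ has nonzero derivatives. Also $D_k\le\ell_k$ and $z_{k+1}-z_k\ge\ell_k/2\ge\frac12$. Hence the gradient and Hessian of $\Psi_1$ are bounded by absolute constants.
- The same bounds hold for $\Psi_3$, because $R_0\ge1$.
- The $k$th summand of $\Psi_2$ has gradient $O(\gamma_k)$ and Hessian $O(\gamma_k/\rho_k)$. Its gradient therefore has Hölder constant $O(\gamma_k\rho_k^{-p})=O(1)$. Since the balls are disjoint, at most two summands contribute to $\nabla\Psi_2(x)-\nabla\Psi_2(z)$.

Thus $\nabla\Psi$ is $p$–Hölder on $\mathbb R^n$ with an absolute constant $C_0\ge1$.

*Step 5: scaling.* Take

$$K_0=11C_0^{1/p},\qquad T=K/K_0,\qquad\zeta=(C_0\varepsilon/L)^{1/p},\qquad f(x)=\varepsilon\zeta\,\Psi(x/\zeta).$$

The gradient of $f$ has Hölder constant at most $\varepsilon C_0\zeta^{-p}=L$, and $f(0)-\inf f\le11T\varepsilon\zeta=\Delta$. The points $\zeta x_k$, gradients $\varepsilon g_k$ and directions $\varepsilon d_k$ satisfy (2.1), (1.4) and (1.5) for $f$. Finally, (4.2) gives

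$$N\ge M\ge\delta^{-2}T^2\max\{1,\sigma^2T^\kappa\},$$

which is the required bound. □

Theorems 3.8 and 4.1 together give the main result.

**Corollary 4.2.** *Let the rule for $\beta_k$ be hybrid, for example (1.8) with any $\mu\ge1$. Let $n\ge4$, $\delta\in(0,1)$, $\sigma\in[0,\frac12]$ and $K\ge K_0$. Over all problems satisfying Assumptions 3.1 and 3.2, and all runs of Algorithm 2.1, the largest number of iterations needed to reach $\|g_k\|<\varepsilon$ is*

$$\Theta\!\left(\frac{K^2+\sigma^2K^{(4p+1)/(p+1)}}{\delta^2}\right),$$

*with constants depending only on $p$. For fixed $L$, $\Delta$, $\delta$ and $\sigma>0$, this is $\Theta(\varepsilon^{-\max\{2+2/p,\ 4+1/p\}})$. For Lipschitz gradients it is $\Theta(\varepsilon^{-5})$.*

The lower bound uses only (1.10). So no TTCG method that agrees with the FR parameter on orthogonal gradients has a better worst–case order than the hybrid methods.

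**Remark 4.3.** For fixed $\sigma>0$, additional smoothness cannot bring the exponent below $4$. In the proof of Theorem 4.1, the restriction $p\le1$ enters only through the Hölder estimate.

For an integer $p\ge2$ and $\varepsilon\le1$, repeat the construction with $T=\varepsilon^{-1-1/p}$ and $\zeta=\varepsilon^{1/p}$. Then $G\le1/\varepsilon$. For $1\le i\le p+1$, the $i$th derivative of $\Psi$ is $O(G^{1-(i-1)/p})$, and rescaling multiplies it by $\varepsilon^{1-(i-1)/p}$. Thus all derivatives of $f$ of orders $1,\dots,p+1$ are bounded independently of $\varepsilon$, and $f(x_0)-\inf f\le11$. Nevertheless, $N\ge\sigma^2\varepsilon^{-4-1/p}$.

The second example shows that (1.5) cannot be replaced by (1.6).

**Theorem 4.4.** *Let $0<\delta\le\frac12$ and $0\le\sigma<1$, and let the rule for $\beta_k$ satisfy (1.10). There is $f\in C^\infty(\mathbb R^3)$, with Lipschitz gradient and bounded level sets, on which the iteration (1.2), (2.1) has an infinite run satisfying (1.4), (1.6) and*

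$$g_k^Td_k=-\|g_k\|^2,\qquad\|g_k\|\in\{1,3\}\qquad\text{for all }k.$$

*Proof. Step 1: gradients and directions.* Let $e_0,e_1,e_2$ be an orthonormal basis. Put $e_{k+3}=-e_k$ if $k$ is even or $k=1$, and $e_{k+3}=e_k$ if $k\ge3$ is odd. Then $e_{k+6}=-e_k$ for $k\ge2$. Let $\gamma_k=1$ for even $k$ and $\gamma_k=3$ for odd $k$.

Define scalars by $w_0=w_1=0$, $w_3=\frac13$ and

$$w_{k+2}=1-\frac{w_k}3\quad(k\text{ even}),\qquad w_{k+2}=3w_k-\frac13\quad(k\ge3\text{ odd}).$$

Then $w_{2j}\in[0,1]$ and $w_{2j}\to\frac34$, while $W_j:=w_{2j+1}=(1+3^{j-1})/6$ for $j\ge1$. Set

$$g_k=\gamma_ke_k,\qquad u_k=-\frac{e_k}{\gamma_k}+w_ke_{k+1}+w_{k+1}e_{k+2}.$$

We have $u_0=-g_0$, $r_k=1$ and $t_k=\gamma_{k+1}w_k\ge0$, so (1.6) holds. The recurrence (4.1) reduces to

$$\left(\frac{\gamma_kw_k}{\gamma_{k+1}}-\frac1{\gamma_k}\right)e_k=w_{k+2}e_{k+3},$$

which holds by the definitions.

It remains to find points with $x_{k+1}=x_k+\tau_ku_k$, $\tau_k>0$, and a function with gradient $g_k$ at $x_k$. Its values $f_k=f(x_k)$ must satisfy $f_k-f_{k+1}\ge\delta\tau_k$, which is (1.4).

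*Step 2: the tail of the run.* Put $\varphi_j=54/(29W_j)$. For a large $j_0$, take $a_j=1/W_j$ for $j=j_0,j_0+1$. For $j\ge j_0$, define

$$D_j=a_j+w_{2j+2}(a_j+a_{j+1}),\qquad2W_{j+2}a_{j+2}=2+\varphi_j+\varphi_{j+3}-D_j+\frac{a_{j+1}}3.\tag{4.6}$$

If $W_ia_i\in[\frac12,2]$ for $i=j,j+1$, the right side of the second equation is $2+O(1/W_j)$. For large $j_0$, induction therefore gives $W_ja_j\in[\frac12,2]$ for all $j\ge j_0$, and $W_ja_j\to1$. Set $\tau_{2j}=\tau_{2j+1}=a_j$.

The components of $u_{2j},\dots,u_{2j+5}$ along $e_{2j}$ are

$$-1,\quad-w_{2j+2},\quad-w_{2j+2},\quad\tfrac13,\quad-W_{j+2},\quad-W_{j+2}.$$

Consequently,

$$e_{2j}^T(x_{2j+3}-x_{2j})=-D_j,\qquad e_{2j}^T(x_{2j+6}-x_{2j})=-2-\varphi_j-\varphi_{j+3}.\tag{4.7}$$

The vectors $e_{2j_0},e_{2j_0+2},e_{2j_0+4}$ are orthonormal. We can thus choose $x_{2j_0}$ so that $e_{2j}^Tx_{2j}=1+\varphi_j$ for $j=j_0,j_0+1,j_0+2$. By (4.7) and $e_{2j+3}=e_{2j+6}=-e_{2j}$, for all $j\ge j_0$ we get

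$$e_{2j}^Tx_{2j}=1+\varphi_j,\qquad e_{2j+3}^Tx_{2j+3}=-1+D_j-\varphi_j.\tag{4.8}$$

Both $x_{2j+1}-x_{2j}$ and $x_{2j+2}-x_{2j+1}$ equal $e_{2j+2}+o(1)$. Together with (4.8), this shows that $x_k-\bar x_k\to0$, where

$$\bar x_{2j}=e_{2j}-e_{2j+1}-e_{2j+2},\qquad\bar x_{2j+1}=e_{2j}-e_{2j+1}.$$

For $k\ge2$, the pairs $(\bar x_k,g_k)$ have period $12$. In the basis $e_2,e_3,e_4$, the points $\bar x_2,\bar x_4,\dots,\bar x_{12}$ are

$$(1,-1,-1),\ (1,-1,1),\ (1,1,1),\ (-1,1,1),\ (-1,1,-1),\ (-1,-1,-1).$$

The points with odd indices are the midpoints of the edges of this hexagon. Hence the twelve points are at mutual distance at least $1$.

Put $f_k=g_k^T(x_k-\bar x_k)$. By (4.8), $f_{2j}=\varphi_j$ and $f_{2j+3}=3(D_j-\varphi_j)$. Since $a_{j+1}/a_j\to\frac13$ and $D_j/a_j\to2$, we obtain

$$\frac{f_{2j}}{a_j}\to\frac{54}{29},\qquad\frac{f_{2j+1}}{a_j}\to9\left(2-\frac{54}{29}\right)=\frac{36}{29},\qquad\frac{f_{2j+2}}{a_j}\to\frac{18}{29}.$$

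Therefore $(f_k-f_{k+1})/\tau_k\to\frac{18}{29}>\delta$. Choose $k_1$ so that, for all $k\ge k_1$,

$$f_k-f_{k+1}\ge\delta\tau_k,\qquad\|x_k-\bar x_k\|<\tfrac18.$$

*Step 3: the initial iterates and the function.* For $k=k_1-1,\dots,0$, discard any earlier definitions and put

$$x_k=x_{k+1}-\tau_ku_k,\qquad f_k=f_{k+1}+\delta\tau_k.$$

Take each $\tau_k$ so large that $\|x_k\|\ge1+\max\{3,\|x_{k+1}\|\}$. The closed balls of radius $\frac14$ about these finitely many points and about the twelve limit points are then disjoint.

On the concentric balls of radius $\frac18$, define $f(x)=f_k+g_k^T(x-x_k)$ near an initial iterate $x_k$, and $f(x)=g_k^T(x-\bar x_k)$ near a limit point $\bar x_k$. The second definition is consistent because $(\bar x_k,g_k)$ has period $12$. Using smooth cutoffs, join these affine functions to $\|x\|^2$ outside the larger balls.

The resulting function is smooth and equals $\|x\|^2$ outside a compact set. It therefore has a Lipschitz gradient and bounded level sets. It has value $f_k$ and gradient $g_k$ at every $x_k$, as required. □

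## 5 Conclusion

For hybrid parameters, including the one implemented in [10], we have replaced the qualitative convergence theorem for the TTCG method by matching upper and lower iteration bounds. With a Lipschitz gradient, $n\ge4$ and fixed $0<\sigma\le\frac12$, the worst–case order is $\varepsilon^{-5}$. One power of $1/\varepsilon$ is caused by the third term acting after inexact steps. We have also proved convergence of the whole family under weaker hypotheses, and shown that the standard Wolfe line search is not sufficient.

These results have three limits. The bound (3.11) does not control the number of jammed iterations, so it gives no polynomial bound for $\beta_k=\beta_k^{FR}$ itself. The lower bound ranges over all admissible strong Wolfe steps, and a particular line search routine may do better. Finally, the level sets in Theorem 4.1 are bounded, but their diameters grow as $\varepsilon\to0$, so we do not claim sharpness when the diameter is fixed in advance.
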